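# The share of coordinate steps in the relaxation method for random assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng and Bertsekas report that single-price steps typically supply 80 to 90 percent of the dual cost reduction in their relaxation method. We compute this share for the $n\times n$ assignment problem with independent exponential costs and zero initial prices, as $n\to\infty$. Consider the complete run that relaxes the objects first, assigns the persons in a fixed order, and always prefers coordinate steps. Its coordinate share converges to an explicit integral, about 86.8 percent. For this run we also find the limiting share of the directions of each size. The limiting share of those that change more than $k$ prices is asymptotic to $3/(\pi^2k)$. Finally, we determine how far coordinate descent gets before it first stalls. In expectation and in the limit, it achieves between 83.1 and 84.3 percent under every order based only on past prices and tight arcs, and about 88.5 percent under the best order.

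*Key words:* relaxation method, coordinate descent, random assignment, branching process.

## 1. Introduction

Consider $n$ persons $i$ and $n$ objects $j$, with an arc of cost $c_{ij}\ge0$ joining each person to each object. The assignment problem is the monotropic program

$$\text{(P)}\qquad \text{minimize }\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to }\sum_jx_{ij}=1,\quad\sum_ix_{ij}=1,\quad 0\le x_{ij}\le2 .$$

Its dual is the unconstrained minimization, over prices $u_i$ and $v_j$, of

$$q(u,v)=-\sum_iu_i-\sum_jv_j+2\sum_{i,j}\max\{0,\,u_i+v_j-c_{ij}\}.$$

The redundant bound $x_{ij}\le 2$ keeps $q$ finite and gives every line search below a unique solution. With the bound $1$, our steps would be the shortest minimizing ones.

The *reduced cost* of an arc is $c_{ij}-u_i-v_j$, and the arc is *tight* if this is zero. The *gain* of a step is the decrease in $q$ that it produces. We make two standing assumptions.

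**Assumption A.** The $c_{ij}$ are independent and exponential with mean 1.

**Assumption B.** The initial prices and flows are zero.

The gains of a complete run add up to the optimal cost of (P). The expectation of this cost tends to $\zeta(2)=\pi^2/6$, by a theorem of Aldous [1].

The relaxation method of Tseng and Bertsekas [13] descends along elementary directions and can be arranged to try coordinate directions first. As the costs here are linear, we use it with exact complementary slackness, as in [2]. In Section 4 of [13], the authors cite tests on linear network problems in which coordinate directions supplied 80 to 90 percent of the gain. We ask whether such a figure can be derived, and how the remainder is divided among the larger directions. There is no worst-case bound of this kind. For example, if $n=3$ and the costs are 0 in the first row and column and 1 elsewhere, no coordinate direction descends at the start.

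Our main result concerns the run defined in Section 3, whose directions all change an odd number of prices. Let $g_r$ be the total gain along directions that change $2r-1$ prices. We show that, in $L^1$,

$$g_1\to1+\gamma_1,\qquad g_r\to\gamma_r\quad(r\ge2),$$

for explicit constants with $1+\sum_r\gamma_r=\zeta(2)$. With $\mathrm{Li}_2(z)=\sum_{l\ge1}z^l/l^2$, the first constant is

$$\gamma_1=\int_0^1\frac{\varphi^{1+\varphi}}{1-\varphi}\int_\varphi^1e^{\mathrm{Li}_2(1-f)-\mathrm{Li}_2(1-\varphi)}\,\frac{df}{f}\,d\varphi . \tag{1}$$

Quadrature gives $\gamma_1\approx0.428$, so the coordinate share $(1+\gamma_1)/\zeta(2)$ is about 86.8 percent. We also prove that

$$\sum_{r>R}\gamma_r\sim\frac1{4R}\qquad(R\to\infty). \tag{2}$$

Thus the directions that change more than $k$ prices have a limiting share asymptotic to $3/(\pi^2k)$.

The closest earlier work evaluates a few rounds of dual ascent in order to bound the optimal cost from below. Lazarus [8] obtained $1+1/e$ from one pass over each side, and Goemans and Kodialam [5] and Olin [11] improved this with further price changes. Later work treats the optimum and its fluctuations [1, 10] and the convergence of belief propagation [12]. We know of no earlier determination of how the gain of a complete dual descent run is distributed over its directions. Our passage to a limit tree follows Aldous [1]. The truncation by a penalty and the comparison of upper and lower solutions follow Wästlund [14], who also studies a related branching process.

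Section 2 treats coordinate descent up to its first stall, under general orders. Section 3 describes the complete run and expresses its gains through marginal costs. Section 4 computes these on a random tree, and Section 5 transfers the result to (P). Section 6 proves (2).

## 2. Coordinate descent up to the first stall

Suppose that all reduced costs are nonnegative, and call a node *loose* if it has no tight arc. The only coordinate directions of descent raise the price of a loose node. The line search raises that price by the least reduced cost at the node and gains the same amount. We call this a *coordinate step*. Such steps preserve tight arcs, so they stall after at most $2n$ steps.

A rule for choosing the next loose node is *blind* if it uses only the history of prices and tight arcs, and possibly independent randomness.

**Proposition 1.** *Uniformly over blind rules, the expected gain up to the stall lies between $1+1/e-o(1)$ and $2\ln2+o(1)$. The lower limit is attained by taking all objects first. The upper limit is attained by always choosing a side with the most loose nodes.*

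**Proof.** By induction and memorylessness, given the history, the reduced costs of the arcs that are not tight are independent exponentials with mean 1. Each step therefore has expected gain $1/n$, and it makes tight an arc to a uniformly random node of the other side. So the expected gain is the expected number of steps divided by $n$.

Let $\xi$ and $\eta$ be the fractions of loose persons and loose objects. They go from $(1,1)$ to $(0,0)$. Let $V(\xi,\eta)$ be symmetric, and continuously differentiable on each of the closed triangles $\xi\ge\eta$ and $\xi\le\eta$ of the unit square. A person step changes the integer $n(\xi-\eta)$ by $0$ or $-1$, and an object step changes it by $0$ or $1$. Hence the starting point and both outcomes of a step lie in one triangle. Up to a uniform $o(1)$, $n$ times the expected decrease of $V$ is

$$V_\xi+\eta V_\eta\quad\text{for a person step},\qquad V_\eta+\xi V_\xi\quad\text{for an object step}.$$

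By symmetry it suffices to define $V$ and compute these rates for $\xi\ge\eta$.

First take $V=\eta+\xi e^{-\eta}$. The object rate is 1. The person rate is

$$\eta+(1-\xi\eta)e^{-\eta}\le\eta+(1-\eta)(1+\eta)e^{-\eta}\le1,$$

with equality when $\eta=0$. Since $V(1,1)=1+1/e$ and $V(0,0)=0$, summing over the steps proves the lower bound and its attainment.

Next let $s\ge0$ solve $s+\eta e^{-s}=\xi$, put $z=\eta e^{-s}$, and take $V=s+2\ln(1+z)$. Implicit differentiation gives $V_\xi=1/(1+z)$ and $V_\eta=e^{-s}/(1+z)$, which extend continuously to the closed triangle. The person rate is 1, and the object rate is $(e^{-s}+s+z)/(1+z)\ge1$. Since $V(1,1)=2\ln2$ and $V(0,0)=0$, the upper bound and its attainment follow. □

An *edge cover* is a set of arcs that meets every node.

**Proposition 2.** *For any nonnegative costs, the largest gain up to the stall, over all orders, equals the minimum cost of an edge cover.*

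**Proof.** Coordinate steps stay in the polytope $\{u,v\ge0:\ u_i+v_j\le c_{ij}\}$. By linear programming duality and total unimodularity, the maximum of $\sum u_i+\sum v_j$ on this polytope is the minimum cost of an edge cover.

Take a maximizing vertex. It has no loose node. Each component of its graph of tight arcs contains a node of price zero, since otherwise the prices on the two sides of the component could be shifted oppositely, in either sense. Relax the nodes of positive price in order of their distance, in this graph, from the nodes of price zero. When a node is relaxed, no price exceeds its target, and some neighbor in the graph has reached its target. The step therefore ends exactly at the target price. □

Hessler and Wästlund [6] proved that the expected minimum cost of an edge cover tends to $W^2+2W$, where $We^W=1$. As fractions of $\zeta(2)$, the constants $1+1/e$, $2\ln2$ and $W^2+2W$ are approximately $0.8316$, $0.8428$ and $0.8851$.

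## 3. Relaxation method

A step along a larger direction can make nodes loose again, so coordinate steps continue after the first stall. We study the following run. It is a column reduction followed by successive shortest augmenting paths (cf. [7]), with the price changes separated into line searches.

*Step 0.* Take a coordinate step at every object.

*Step 1.* Take a coordinate step at every loose person.

*Step 2.* If all persons are assigned, stop. Otherwise let $k$ be the unassigned person of least index. Grow a tree from $k$, passing from persons to objects along tight arcs, and from assigned objects to their persons. If an unassigned object is reached, augment the assignment along the tree path and go to Step 1. If the tree can grow no further, go to Step 3.

*Step 3.* Raise the prices of the persons in the tree and lower those of its objects, all at the same rate, until a new arc becomes tight. Go to Step 1.

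In Step 3 the tree has $r$ persons and $r-1$ objects for some $r\ge2$. The slope of $q$ is $-1$ until a new arc becomes tight and is positive afterwards. So this is an exact line search, and its gain equals its length.

Reduced costs stay nonnegative, and person prices never fall. An unassigned object keeps its price and hence its first tight arc. Thus no object becomes loose, and Step 3 is used only when no coordinate direction descends.

*Stage $k$* is the part of the run in which $k$ is the least unassigned person. Within a stage the trees are nested and strictly increasing, so the run is finite.

Put $a_{ij}=n(c_{ij}-\min_lc_{lj})$. The columns of this matrix are independent. Each has a zero in a uniformly random row, and its other entries are independent exponentials with mean $n$. Let $H_k$ consist of the first $k$ rows. For a submatrix $H$, let $C(H)$ be the least cost of assigning all its persons to distinct objects. Define the marginal costs

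$$X(H,i)=C(H)-C(H-i),\qquad Y(H,j)=C(H-j)-C(H).$$

The *increments* of stage $k$ are $X(H_k,k)$ for person $k$, and $X(H_k,i)-X(H_{k-1},i)$ for each $i<k$. Let $D_{k,r}$ be the $r$th largest increment. Here and below, lists are padded with zeros.

**Proposition 3.** *At the end of stage $k$ we have $nu_i=X(H_k,i)$ for all $i\le k$. The total gain after Step 0 along directions with $r\ge1$ persons is*

$$\frac1n\sum_{k=1}^n(D_{k,r}-D_{k,r+1}). \tag{3}$$

**Proof.** The first claim adapts arguments of Demange, Gale and Sotomayor [3] and Leonard [9]. Let $p_j$ be $n$ times the fall of $v_j$ since Step 0. Call $p^*\ge0$ *clearing* if persons $1,\dots,k$ can be given distinct objects, each minimizing $a_{ij}+p_j^*$ for its person.

We show that $p\le p^*$ throughout the first $k$ stages. If not, there is a moment before the end of some Step 3 at which $p\le p^*$ and the set $Z$ of tree objects with $p_j=p_j^*$ is nonempty. Every tree object has two neighbors in the tree, so at least $|Z|+1$ tree persons have tight arcs into $Z$. Under $p^*$, all minimizing objects of these persons lie in $Z$. This contradicts the choice of $p^*$. Hence, at the end of stage $k$, $p$ is the least clearing vector.

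An assignment of a set $I$ of persons costs at least $n\sum_{I}u_i-\sum_jp_j$. Equality holds if it uses tight arcs and covers all objects with $p_j>0$. The current assignment does this for $I=\{1,\dots,k\}$.

Now start from the object of person $i$. Repeatedly pass along a tight arc to one of the first $k$ persons, and then to that person's object. Some object reachable in this way has $p_j=0$, since otherwise a small uniform decrease of $p$ on the reachable objects would leave it clearing. Shifting the assignment along a path to that object gives equality for $I=\{1,\dots,k\}\setminus\{i\}$. Subtracting the two equalities gives $nu_i=X(H_k,i)$.

The trees of a stage are nested, and all their persons rise at unit rate. Hence, for $r\ge2$, the steps of stage $k$ with at least $r$ persons gain $D_{k,r}/n$ in total. The rest of the price $D_{k,1}/n$ of person $k$ comes from its coordinate steps. This proves (3). □

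We shall also allow a person to remain unassigned at a penalty $\theta$, and we mark the resulting quantities with a superscript $\theta$. Considering the partner of $i$ or $j$ in an optimal assignment gives

$$\begin{aligned}X^\theta(H,i)&=\min\Big\{\theta,\ \min_j\,[a_{ij}+Y^\theta(H-i,j)]\Big\},\\ Y^\theta(H,j)&=\max\Big\{0,\ \max_i\,[X^\theta(H-j,i)-a_{ij}]\Big\}.\end{aligned} \tag{4}$$

These values lie in $[0,\theta]$, so arcs of cost above $\theta$ can be ignored. The recursion is monotone and also holds for $\theta=\infty$. By induction, $X^\theta\le X$.

## 4. Descent directions on the limit tree

We first define the constants $\gamma_r$. For $0<\varphi<1$, consider a branching process with types in $[\varphi,1)$. The children of an individual of type $f$ form a Poisson process of intensity

$$\psi(\min\{f,g\})\,\frac{dg}{g},\qquad\text{where }\ \psi(f)=\varphi+\ln\frac{1-\varphi}{1-f}. \tag{5}$$

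Let $N$ be the total number of individuals, including the ancestor. Let $\mathbf P_f$ and $\mathbf E_f$ refer to an ancestor of type $f$, and set

$$\gamma_r=\int_0^1\frac{\varphi}{1-\varphi}\int_\varphi^1\mathbf P_f(N=r)\,\frac{df}{f}\,d\varphi . \tag{6}$$

Write $(Kw)(f)$ for the integral of $w(g)$ against (5). Then

$$(Kw)(\varphi)=\varphi\int_\varphi^1w(g)\frac{dg}g,\qquad(1-f)(Kw)'(f)=\int_f^1w(g)\frac{dg}g . \tag{7}$$

Taking $w=1$ and using $\mathbf P_f(N=1)=e^{-(K1)(f)}$ gives (1). By (7), $K$ maps the function $f$ to $f-\varphi^2$. Iterating this identity yields

$$\mathbf E_fN=\sum_{l\ge0}(K^l1)(f)\le f/\varphi^2 . \tag{8}$$

So $N$ is finite almost surely, and

$$\sum_r\gamma_r=\int_0^1\frac{-\varphi\ln\varphi}{1-\varphi}\,d\varphi=\zeta(2)-1. \tag{9}$$

Now fix $\alpha\in(0,1)$ and $\theta<\infty$, and keep only the arcs of $H_k$ with cost at most $\theta$. If $k/n\to\alpha$, each neighborhood of fixed radius of person $k$ converges in distribution to that of the root in the following tree.

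- The root is a person. Each person has a Poisson(1) number of children joined by *zero arcs*. It has further children joined by *ordinary arcs*, whose costs form a Poisson process of rate 1 on $(0,\theta]$.
- Each object has children joined by ordinary arcs, whose costs form a Poisson process of rate $\alpha$ on $(0,\theta]$. If the arc to its parent is ordinary, then with probability $\alpha$ it has one more child, joined by a zero arc.

All these choices are independent. On the tree, (4) becomes

$$X_i=\min\Big\{\theta,\min_j(a_{ij}+Y_j)\Big\},\qquad Y_j=\max\Big\{0,\max_i(X_i-a_{ij})\Big\}, \tag{10}$$

with the extrema taken over children. We call $X_i-a_{ij}$ the *bid* of child $i$ for $j$. Cut the tree at a large even depth, and give the persons there either all the value $0$ or all the value $\theta$. As the depth grows, the resulting values converge monotonically to a lower and an upper solution of (10).

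**Proposition 4.** *The two solutions agree almost surely. For $0\le t<\theta$, let $G(t)=\mathbf P(X_i>t)$ and $F(t)=\exp(-\alpha\int_t^\theta G)$. Then $G=e^{-\Psi}$, where*

$$\Psi(t)=F(t)+\int_0^tF(1-\alpha G), \tag{11}$$

*and $F+\alpha G$ is a constant $\omega$. As $\theta\to\infty$, we have $\omega\to1$ and $F(0)\to\varphi$, where $\varphi\in(0,1)$ solves $\alpha=(1-\varphi)e^\varphi$.*

**Proof.** Consider either solution. The probability that an object receives no bid above $t$ along an ordinary arc is $F(t)$. Hence $\mathbf P(Y_j\le t)$ is $F(t)$ if the parent arc is a zero arc, and $F(t)(1-\alpha G(t))$ otherwise. The number of children of a person with $a_{ij}+Y_j\le t$ is therefore Poisson with mean (11), and $G=e^{-\Psi}$.

Since $F'=\alpha GF$, formula (11) simplifies to $\Psi(t)=F(0)+\int_0^tF$. Thus $G'=-FG$, and

$$F+\alpha G=\omega=F(0)+\alpha e^{-F(0)},\qquad F'=F(\omega-F).$$

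A larger $F(0)$ gives a larger $\omega$, and so a strictly larger $F(\theta)$. The condition $F(\theta)=1$ therefore determines $F$ and $G$. The two solutions are ordered and have the same law, so they agree.

Finally, $\omega=1+\alpha G(\theta-)>1$. This forces $F(0)>\varphi$, and then $\omega-1\le e^{-\varphi\theta}$. □

We next compute the increments on the tree. Let $X_0$ be the value of the root in (10), and put $U_0(t)=t$ for $0\le t\le X_0$. If $j$ is a child of $i$ and $l$ is a child of $j$, define

$$U_l(t)=\min\big\{X_l,\ a_{lj}+\max\{U_i(t)-a_{ij},\,Y_{j\setminus l}\}\big\}. \tag{12}$$

Here $Y_{j\setminus l}$ is the maximum of $0$ and the bids of the other children of $j$.

We claim that $U_l(X_0)$ is the value of $l$ in the whole tree, that is, the value obtained from (10) with $l$ as root. Indeed, that value is given by (12) with $U_i$ replaced by the value $U'$ of $i$ when $j$ is deleted. Inductively, $U_i=\min\{U',a_{ij}+Y_j\}$. If $U_i\ne U'$, both versions of (12) give $X_l$, because $Y_j\ge X_l-a_{lj}$. In the same way, $U_l(0)$ is the value of $l$ when the root is deleted.

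The increments are thus $U_l(X_0)-U_l(0)$. Let $D_r(\alpha,\theta)$ be the $r$th largest.

**Proposition 5.** *With $\alpha=(1-\varphi)e^\varphi$,*

$$\lim_{\theta\to\infty}\mathbf ED_r(\alpha,\theta)=\frac1\alpha\int_\varphi^1\mathbf P_f(N\ge r)\,\frac{df}f .$$

**Proof.** Each $U_l$ has slopes $0$ and $1$. For $t<X_0$, let $S(t)$ be the set of persons whose right slope at $t$ is 1. Call $U_l(t)$ the *level* of $l$. By (12), $l\in S(t)$ exactly when

- $i\in S(t)$,
- $b=U_i(t)-a_{ij}$ is nonnegative, and
- $l$ is the only child of $j$ whose bid exceeds $b$.

The level of $l$ is then $b+a_{lj}<X_l$.

For $i\in S(t)$ we have $U_i(t)<X_i\le a_{ij}+Y_j$, so $b$ stays below $Y_j$ as $t$ grows. It follows by induction on depth that $S(t)$ increases with $t$. Consequently

$$D_r(\alpha,\theta)=\int_0^{X_0}\mathbf 1\{|S(t)|\ge r\}\,dt. \tag{13}$$

Since $S(t)$ contains all persons on the path from the root to any of its members, $D_r(\alpha,\theta)$ is also the $r$th largest increment within distance $2r$ of the root.

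Consider a person of level $s$, whose subtree is conditioned on $X_i>s$. The conditioning only removes the children with $a_{ij}+Y_j\le s$, and these produce no members of $S(t)$. Hence the grandchildren in $S(t)$ form a Poisson process. Given their levels $s'$, their subtrees are independent and are conditioned only on $X_l>s'$. The intensity of $s'$ is $\alpha G(s')\,ds'$ times the sum of the following terms.

| arc $ij$ | arc $lj$ | term |
|---|---|---|
| ordinary | ordinary | $\int_0^{\min\{s,s'\}}F(b)(1-\alpha G(b))\,db$ |
| ordinary | zero | $F(s')\,\mathbf 1\{s'<s\}$ |
| zero | ordinary | $F(s)\,\mathbf 1\{s'>s\}$ |

By (11), the sum is $\Psi(\min\{s,s'\})$.

Change the type from $s$ to $f=F(s)$. Then $\alpha G(s)\,ds=df/f$ and $\Psi=\ln(\alpha/(\omega-f))$. Taking expectations in (13) gives the integral in the proposition, for the process with this function in place of $\psi$ and with $F(0)$ in place of $\varphi$.

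By Proposition 4, these data converge to those of (5). For each $l<r$, the integral $\int\mathbf P_f(N=l)\,df/f$ is a finite sum of integrals, one for each shape of family tree. Their integrands converge, and they are dominated because $\Psi\le\ln(1/(1-f))$ and $f\ge\varphi$. The result follows. □

## 5. Convergence of the shares

**Proposition 6.** *For the run of Section 3, as $n\to\infty$, we have $g_1\to1+\gamma_1$, $g_r\to\gamma_r$ for each $r\ge2$, and $\sum_rg_r\to\zeta(2)$, all in $L^1$.*

**Proof.** The gain of Step 0 is a sum of $n$ independent exponentials with mean $1/n$, so it tends to 1. By (3) and (9), it suffices to prove, for each fixed $r$, that

$$\frac1n\sum_kD_{k,r}\to\sum_{l\ge r}\gamma_l\quad\text{in }L^1. \tag{14}$$

Fix $0<\delta<1/2$ and consider first the stages with $\delta n\le k\le(1-\delta)n$. Constants below may depend on $\delta$ and $r$, and we take $\theta\ge1$.

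*Removing the penalty.* An optimal assignment of $H_k-i$ leaves $n-k+1$ objects free, and $X(H_k,i)$ is at most the least cost from $i$ to one of them. Given the other rows of $H_k$, the entries of row $i$ are independent, and each is stochastically at most an exponential with mean $n$. Hence

$$\mathbf P(X(H_k,i)\ge x)\le e^{-\delta x},\qquad\mathbf P\big(\theta<a_{ij}\le X(H_k,i)\big)\le\frac{e^{-\delta\theta}}{\delta n}. \tag{15}$$

The second bound uses the free objects other than $j$.

For almost every $\theta$, the derivative of $C^\theta(H_k)$ in $\theta$ is the number of unassigned persons. Each of them has $X\ge X^\theta=\theta$. Integrating the first bound in (15) gives

$$\sum_{l\le k}\mathbf E\,[X(H_l,l)-X^\theta(H_l,l)]=\mathbf E\,[C(H_k)-C^\theta(H_k)]\le ne^{-\delta\theta}/\delta . \tag{16}$$

Call a node *bad* if it meets an arc of $H_k$ with $\theta<a_{ij}\le X(H_k,i)$, or if it is a person with $X-X^\theta>e^{-\delta\theta/2}$ in $H_k$ or $H_{k-1}$. By (15), (16) and symmetry, the expected number of bad nodes, averaged over $k$, is $O(ne^{-\delta\theta/2})$.

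Let $B(z)$ be the ball of radius $2r$ about a node $z$ in the graph of all arcs of $H_n$ with cost at most $\theta$. Any $l$ given arcs all lie in this graph with probability at most $((1+\theta)/n)^l$. Counting pairs of paths gives $\mathbf E|B(z)|^2=O(\theta^{4r})$.

The conditions for badness defined by $H_k$ are symmetric in persons $1,\dots,k$. The condition defined by $H_{k-1}$ is symmetric in persons $k,\dots,n$. Both groups have at least $\delta n$ members. So the probability that $B(k)$ contains a bad node is at most

$$\frac2{\delta n}\,\mathbf E\sum_{z\text{ bad}}|B(z)|.$$

By the Cauchy–Schwarz inequality, its average over $k$ is $O(\theta^{2r}e^{-\delta\theta/4})$.

Let $D^\theta_{k,r}$ be the $r$th largest increment, computed with $X^\theta$, among the persons within distance $2r$ of $k$ along arcs of $H_k$ with cost at most $\theta$. Suppose that $B(k)$ has no bad node. Tree arcs are tight, so they satisfy $a_{ij}\le X(H_k,i)$. Hence the first $r$ persons to enter the trees of stage $k$, or all of them if there are fewer, lie within that distance. It follows that $|D_{k,r}-D^\theta_{k,r}|\le2e^{-\delta\theta/2}$.

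On the complementary event, use $|D^\theta_{k,r}|\le\theta$, $D_{k,r}\le X(H_k,k)$ and (15). We conclude that the average over $k$ of $\mathbf E|D_{k,r}-D^\theta_{k,r}|$ tends to zero as $\theta\to\infty$, uniformly for large $n$.

*Passing to the tree.* Fix $\theta$ and let $k/n\to\alpha$. Unroll (4) to a large fixed depth and insert the boundary values $0$ and $\theta$. This brackets each value that enters $D^\theta_{k,r}$ between two continuous functions of a neighborhood of $k$. By Proposition 4, the brackets close on the limit tree as the depth grows. Hence $D^\theta_{k,r}$ converges in distribution to $D_r(\alpha,\theta)$.

For two distinct stages, the two neighborhoods converge jointly to independent trees. The variables are bounded, so

$$\frac1n\sum_{\delta n\le k\le(1-\delta)n}D^\theta_{k,r}\to\int_\delta^{1-\delta}\mathbf ED_r(\alpha,\theta)\,d\alpha\quad\text{in }L^2.$$

Now let $\theta\to\infty$, using Proposition 5 and the bound $\mathbf ED_r(\alpha,\theta)\le\mathbf EX_0\le1/\varphi$. Since $d\alpha/\alpha=-\varphi\,d\varphi/(1-\varphi)$, the resulting integral tends to $\sum_{l\ge r}\gamma_l$ as $\delta\to0$.

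*The remaining stages.* By Aldous's theorem, $n^{-1}\sum_k\mathbf ED_{k,1}\to\zeta(2)-1$. By (9), the stages already treated account for all of this limit as $\delta\to0$. Since $0\le D_{k,r}\le D_{k,1}$, the other stages are negligible in $L^1$ for every $r$. This proves (14). □

## 6. Estimates for large directions

Large directions arise near the end of the run, where $\varphi$ is small and the branching process is almost critical.

**Proposition 7.** *The constants (6) satisfy $\sum_{r>R}\gamma_r\sim1/(4R)$ as $R\to\infty$.*

**Proof.** Fix $\varphi$ and $\lambda>0$, and put

$$w(f)=1-\mathbf E_fe^{-\lambda N},\qquad y=-\ln(1-w),\qquad m(\varphi,\lambda)=\int_\varphi^1w\,\frac{df}f .$$

The branching property gives $y=\lambda+Kw$, so $y$ is increasing. By Jensen's inequality and (8), $h=y(1-)\le\lambda/\varphi^2$.

By (7), the function $(1-f)(y-fy')$ has derivative $w-y$ and vanishes at 1. Thus

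$$(1-f)(y-fy')=\int_f^1(y-w)\,dg. \tag{17}$$

Since $0\le y-w\le h^2/2$, we get $0\le-(y/f)'\le h^2/(2f^2)$. Integration gives

$$hf\le y(f)\le hf+h^2/2. \tag{18}$$

At $f=\varphi$, equations (7) and (17) give

$$Q+\varphi^2m=(1-\varphi)\lambda,\qquad\text{where }Q=\int_\varphi^1(y-w)\,df. \tag{19}$$

The quantity $y-w=y-1+e^{-y}$ increases with $y$. So (18) and (19) imply

$$\int_0^1(hf-1+e^{-hf})\,df\le\frac Q{1-\varphi}\le\lambda .$$

Hence $h=O(\sqrt\lambda)$ as $\lambda\to0$, uniformly in $\varphi$. Using (18) again,

$$Q=\tfrac16h^2(1-\varphi^3)+O(\lambda^{3/2}),\qquad m=h(1-\varphi)+O\big(\lambda\ln(1/\varphi)\big). \tag{20}$$

Fix $s,\kappa>0$ and set $\varphi^2=s\sqrt\lambda$. By (19) and (20), as $\lambda\to0$, the ratio $m(\varphi,\kappa\lambda)/\sqrt\lambda$ tends to the positive root $A_\kappa(s)$ of

$$A^2/6+sA=\kappa .$$

Let $T(z)=\sum_{r>z}\gamma_r$. By (6), its Laplace transform is

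$$L(\lambda)=\int_0^\infty e^{-\lambda z}T(z)\,dz=\int_0^1\frac{\varphi\,m(\varphi,\lambda)}{\lambda(1-\varphi)}\,d\varphi .$$

The substitution $\varphi^2=s\sqrt\lambda$ gives

$$L(\lambda)-L(\kappa\lambda)=\frac12\int_0^{1/\sqrt\lambda}\frac{m(\varphi,\lambda)-m(\varphi,\kappa\lambda)/\kappa}{(1-\varphi)\sqrt\lambda}\,ds .$$

For $s\le1$ the integrand is $O(1+\ln(1/s))$, by (20). For $s\ge1$ it is $O(s^{-3})$, by (19) and the bound $Q\le(1-\varphi)\lambda^2/(2\varphi^4)$. Dominated convergence therefore applies. Since $A_\kappa(s)=\sqrt\kappa\,A_1(s/\sqrt\kappa)$ and $A_1(s)\sim1/s$ as $s\to\infty$,

$$L(\lambda)-L(\kappa\lambda)\to\frac12\lim_{M\to\infty}\int_{M/\sqrt\kappa}^MA_1(s)\,ds=\frac14\ln\kappa .$$

The functions $\kappa\mapsto L(\kappa\lambda)-L(\lambda)$ are convex, so their derivatives at $\kappa=1$ converge as well. This says that

$$\int_0^\infty e^{-\lambda z}\,zT(z)\,dz\sim\frac1{4\lambda}.$$

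Karamata's Tauberian theorem [4, Section XIII.5] now gives $\int_0^RzT(z)\,dz\sim R/4$. Because $T$ is nonincreasing, applying this on $[R/\kappa,R]$ and $[R,\kappa R]$ and letting $\kappa\downarrow1$ yields $RT(R)\to1/4$. □

## 7. Conclusion and extensions

In the exponential assignment model, the coordinate shares computed here all lie in the range reported in [13]. In the complete run, about 83.2 percent of the gain comes before the first stall, and later coordinate steps bring the share to about 86.8 percent. The remainder is spread over directions of all sizes, with a tail of order $1/k$. No fixed size captures all of it.

Proposition 6 covers one order of the primal rectification steps. A run that first assigns as many persons as possible along tight arcs orders its stages according to the costs, and its share may differ. We have also not determined the worst cost-dependent order in Section 2, or the effect of taking the longest minimizing step when the arc bounds are 1. Other cost distributions and general supplies remain to be treated. The simplification of (11) and the form of the kernel (5) rely on the constant intensity of the arc costs in the limit tree.
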